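# THE PRICE OF ROBUSTNESS IN ONLINE MULTI-OBJECTIVE CONVEX OPTIMIZATION: A SHARP TRADE-OFF AND CROSS-SUBSIDIZED GRADIENT DESCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An online learner with $p$ convex objectives is usually asked to be efficient, so that no fixed decision improves all of its objectives, and robust, so that its worst objective is close to the min-max optimum. We determine how far these goals are compatible. Call a learner $\alpha$-efficient if no fixed decision improves every objective by a factor greater than $\alpha$, up to sublinear terms. For $\ln\ln p\le\alpha\le\ln p$, the best competitive ratio of such a learner on its worst objective is
$$\Theta\!\left(\alpha^2p^{1/\alpha}/\ln p\right),$$
with absolute constants. For smaller $\alpha$, the same formula holds within a factor $O(\ln p)$. Hence every constant level of efficiency forces a polynomial loss of robustness, and every learner with the optimal ratio $O(\ln p)$ can be dominated by a factor $\Omega(\ln p)$ in all objectives at once. The upper bound comes from a new algorithm that uses one joint gradient step and an $O(p)$-time weight update per round. We also determine the trade-off, up to polylogarithmic factors, for every symmetric norm in place of the maximum.

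## 1 INTRODUCTION

In Online Convex Optimization (OCO), a learner repeatedly chooses $x_t\in X$, observes a convex loss, and is compared with the best fixed decision (Zinkevich, 2003). In Online Multi-objective Convex Optimization (OMCO), the loss is a vector $F_t(x_t)\in\mathbb R^p$ and the benchmark is a Pareto front. Following Jiang et al. (2023), Anonymous (2026) measures performance by the signed multi-objective regret
$$R_T=\max_{x\in X}\min_{i\in[p]}\sum_{t=1}^T\big(F_t^i(x_t)-F_t^i(x)\big).\tag{1}$$

Proposition 2 of that paper shows that no-regret learning on any fixed weighted sum makes (1) sublinear. The case for adaptive weights must therefore rest on a second goal. The goal proposed there is robustness: its Online Joint Gradient Descent (OJGD) is derived from the problem $\min_x\max_i\sum_tF_t^i(x)$. Its analysis, however, bounds only the multi-objective regret.

Each goal is understood separately. For nonnegative losses, uniform weights give sublinear $R_T$ and competitive ratio $p$ on the worst objective. If $R_T$ is ignored, the optimal ratio is $\Theta(\ln p)$ (Kesselheim & Singla, 2020). This leaves the question behind OJGD unanswered: *How robust can a learner be while it stays close to the Pareto front?*

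We answer it by multiplying the comparator in (1) by a factor $\alpha\ge1$ and studying the best ratio $\beta_p(\alpha)$ that is compatible with sublinear regret. There are three contributions.

- **A lower bound for all algorithms.** We prove $\beta_p(\alpha)=\Omega(\alpha^2p^{1/\alpha}/\ln p)$ for $1\le\alpha\le\ln p$. The bound already holds for linear losses. For $\alpha>1$, we know of no earlier lower bound beyond $\Omega(\ln p)$.

- **An algorithm that attains it.** The standard $\ell_\alpha$ potential gives the ratio $\alpha p^{1/\alpha}$. Cross-Subsidized Gradient Descent improves this bound by an unbounded factor for every fixed $\alpha>1$. Together, the two methods match the lower bound up to an absolute constant for $\ln\ln p\le\alpha\le\ln p$.

- **All symmetric criteria.** For every symmetric norm, one explicit quantity determines the trade-off up to polylogarithmic factors. This covers $\ell_q$ norms, sums of the $k$ worst objectives, and generalized Gini indices.

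## 2 RELATED WORKS

**Online multi-objective optimization.** Jiang et al. (2023) introduced the nonnegative version of (1) and proved sublinear bounds for an adaptively weighted method. Anonymous (2026) removed the sign restriction and proposed OJGD. For adversarial bandits, Guan & Xu (2026) show that following one fixed objective can attain optimal Pareto regret, which is further evidence that this criterion does not enforce balance. Busa-Fekete et al. (2017) optimize the generalized Gini index under stochastic losses. Scaling the comparator by $\alpha$ follows the approximate regret of Kakade et al. (2009).

**Vector costs and load balancing.** Azar et al. (1995) proved a harmonic lower bound for online load balancing by repeatedly retiring a lightly loaded machine. That construction is an ingredient of ours. Powers of norms were used as potentials by Awerbuch et al. (1995), and shifted norms by Molinaro (2017). Kesselheim & Singla (2020) brought them to online learning and obtained the tight ratio $\Theta(\min\{q,\ln p\})$ for the $\ell_q$ norm. Kesselheim et al. (2024) identified monotone gradients as the property behind these methods and constructed such potentials for symmetric norms. Proposition 1 below is a version of this known argument.

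**Incompatible online guarantees.** The closest conceptual predecessor is Zeng & Psomas (2020), who prove a conflict between envy guarantees and approximate Pareto efficiency in the online allocation of goods. Andrew et al. (2013) and Blum & Shao (2020) study conflicts between other pairs of online criteria. These results do not give a trade-off between Pareto efficiency and the min-max ratio for losses.

## 3 ONLINE MULTI-OBJECTIVE CONVEX OPTIMIZATION

Superscripts denote components, and vector inequalities are componentwise. We write $\mathbf 1$ for the all-ones vector, $\mathbf 1_A$ for the indicator of $A\subseteq[p]$, and $\Pi_X$ for Euclidean projection. Let $H_n=\sum_{k\le n}1/k$, $r_+=\max\{r,0\}$ and $\ln_+r=(\ln r)_+$.

**Assumption 1.** *$X$ is a compact convex subset of a Euclidean space, with diameter at most $D$.*

**Assumption 2.** *Each $F_t^i:X\to[0,1]$ is convex and differentiable, with gradient norm at most $G$.*

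The learner knows $X$, $G$ and $T$. Put
$$y_t=\sum_{s\le t}F_s(x_s),\qquad z(x)=\sum_{t\le T}F_t(x),\qquad \mathrm{OPT}=\min_{x\in X}\|z(x)\|_\infty,\qquad \rho=1+DG\sqrt T .$$

**Definition 1.** *For $\alpha\ge1$, let*
$$R_T^\alpha=\max_{x\in X}\min_{i\in[p]}\big(y_T^i-\alpha z^i(x)\big).$$
*An algorithm is $\alpha$-efficient if $R_T^\alpha\le o(T)$. It is $\beta$-robust if $\|y_T\|_\infty\le\beta\,\mathrm{OPT}+o(T)$. These bounds must hold for every fixed $X$ and $G$, uniformly over loss sequences. Let $\beta_p(\alpha)$ be the infimum of the $\beta$ for which some algorithm has both properties.*

Thus $R_T^1$ is the regret (1).

All our algorithms maintain weights $0\le w_0\le w_1\le\cdots$ in $\mathbb R^p$, where $w_t$ is computed after round $t$. They take the joint gradient step
$$x_{t+1}=\Pi_X\Big(x_t-\eta\sum_i\lambda_t^i\nabla F_t^i(x_t)\Big),\qquad \lambda_t=\frac{w_{t-1}}{\|w_{t-1}\|_1},\qquad \eta=\frac{D}{G\sqrt T}.\tag{2}$$
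If $w_{t-1}=0$, any probability vector may serve as $\lambda_t$. Write
$$S_t=\|w_t\|_1,\qquad C_t=\sum_{s\le t}w_s\cdot F_s(x_s).$$

**Lemma 1.** *For all $t\le T$ and $x\in X$, we have $C_t\le w_t\cdot z(x)+\rho S_t$.*

*Proof.* Convexity and nonexpansiveness of the projection give
$$\lambda_s\cdot(F_s(x_s)-F_s(x))\le\frac{\|x_s-x\|^2-\|x_{s+1}-x\|^2}{2\eta}+\frac{\eta G^2}{2}.$$
Multiply by the nondecreasing numbers $S_{s-1}$ and sum by parts. This yields
$$\sum_{s\le t}w_{s-1}\cdot F_s(x_s)\le\sum_{s\le t}w_{s-1}\cdot F_s(x)+S_tDG\sqrt T\le w_t\cdot z(x)+S_tDG\sqrt T.$$
Replacing $w_{s-1}$ by $w_s$ on the left adds at most $S_t$. ∎

**Proposition 1.** *Let $\Phi$ be convex on $\mathbb R^p_{\ge0}$, homogeneous of degree $\alpha$, and positive away from $0$. Suppose it has subgradients $w(y)\ge0$ that are nondecreasing in $y$. Then (2) with $w_t=w(y_t)$ satisfies*
$$R_T^\alpha\le\alpha\rho,\qquad \Phi(y_T)^{1/\alpha}\le\alpha\,\Phi(z(x)+\rho\mathbf 1)^{1/\alpha}\quad\text{for all }x\in X.$$
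*In particular, $\Phi(y)=\|y\|_\alpha^\alpha$ gives $\beta_p(\alpha)\le\alpha p^{1/\alpha}$.*

*Proof.* We may assume $y_T\neq0$. The subgradient inequality gives $\Phi(y_T)\le C_T$. Homogeneity gives $w_T\cdot y_T=\alpha\Phi(y_T)>0$. By Lemma 1,
$$w_T\cdot\big(\alpha(z(x)+\rho\mathbf 1)-y_T\big)\ge0.$$
Some component of the vector in parentheses is therefore nonnegative, which proves the first claim. The subgradient inequality at $y_T$ gives $\Phi(\alpha(z(x)+\rho\mathbf 1))\ge\Phi(y_T)$, which proves the second. ∎

## 4 THE EFFICIENCY–ROBUSTNESS TRADE-OFF

**Theorem 1.** *There are absolute constants $c_1,c_2>0$ such that, for all $p\ge3$ and $1\le\alpha\le\ln p$,*
$$c_1\,\frac{\alpha^2}{\ln p}\,p^{1/\alpha}\ \le\ \beta_p(\alpha)\ \le\ c_2\left(\frac{\alpha(\alpha+\ln\ln p)}{\ln p}\right)^{1-1/\alpha}p^{1/\alpha}.\tag{3}$$
*In particular, if also $\alpha\ge\ln\ln p$, then $\beta_p(\alpha)=\Theta(\alpha^2p^{1/\alpha}/\ln p)$.*

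The last statement follows from (3) because $(\ln p)^{1/\alpha}\le e$ in that range. For $\alpha\ge\ln p$, Proposition 1 with exponent $\ln p$ and inequality (4) below give $\beta_p(\alpha)=\Theta(\ln p)$.

**Corollary 1.** *As $p\to\infty$:*

1. *For every fixed $\alpha$, we have $\beta_p(\alpha)=p^{1/\alpha+o(1)}$.*
2. *An $O(\ln p)$-robust algorithm can be $\alpha$-efficient only if $\alpha=\Omega(\ln p)$.*
3. *If $\beta\le p$ and $\beta/\ln p\to\infty$, the best efficiency factor of a $\beta$-robust algorithm is $(1+o(1))\ln p/\ln(\beta/\ln p)$.*

*Proof.* Part 1 follows from (3). Put $m=(\ln p)/\alpha$. For $m\ge1$, the lower bound reads $\beta/\ln p\ge c_1e^m/m^2$. This gives part 2 and the lower bound in part 3. For the upper bound, apply Proposition 1 with $\alpha=\ln p/\ln(\beta/\ln p)$. ∎

The rest of this section proves the lower bound in (3). The upper bound is proved in Section 5.

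### 4.1 REDUCTION TO A FINITE GAME

In the *menu game*, an adversary successively presents finite sets of nonnegative vectors, called menus. After seeing each menu, the player chooses a convex combination of its vectors. The adversary may stop at any time. Let $y$ be the sum of the player's choices. A *selection* is a sum $z$ of one vector from each menu, chosen in hindsight.

**Lemma 2.** *Consider an adversary for which the number of menus, their sizes and their entries are bounded. Suppose every play ends with a selection $z$ satisfying one of*
$$\text{(E)}\quad y\ge\alpha z+\mathbf 1,\qquad\qquad\text{(R)}\quad \|y\|_\infty\ge\max\{1,\ \beta_0\|z\|_\infty\}.$$
*Then $\beta_p(\alpha)\ge\beta_0$.*

*Proof.* Let the integer $K$ bound all three quantities, and pad each menu to $K$ vectors by repetition. Let $X$ be the product of $K$ probability simplices in $\mathbb R^K$.

Represent the $j$-th menu $\{v_1,\dots,v_K\}$ by $\lfloor T/K\rfloor$ consecutive rounds with loss $F_t(x)=K^{-1}\sum_kx^{j,k}v_k$. The learner's average decision in the $j$-th simplex during these rounds is a move in the menu game, and it determines the next menu. Once the game stops, all losses are zero. Neither $X$ nor the gradient bound depends on $T$.

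With $\sigma=\lfloor T/K\rfloor/K$, we have $y_T=\sigma y$. Every selection $z$ satisfies $\sigma z=z(x)$ for some $x\in X$. In case (E), $R_T^\alpha\ge\sigma$. In case (R), every $0\le\beta<\beta_0$ satisfies
$$\|y_T\|_\infty-\beta\,\mathrm{OPT}\ge(1-\beta/\beta_0)\sigma.$$
Since $\sigma=\Omega(T)$, no algorithm is both $\alpha$-efficient and $\beta$-robust. ∎

**Remark 1.** This adversary uses only past decisions and succeeds on every trajectory. Randomization therefore does not help against it.

The construction of Azar et al. (1995) gives, for all $p\ge1$ and $\alpha\ge1$,
$$\beta_p(\alpha)\ge H_p.\tag{4}$$
Start with all objectives active. Present $\{\mathbf 1_{\{i\}}:i\text{ active}\}$, retire an active objective of least loss, and repeat. When $k$ objectives are active, their average loss rises by $1/k$, and retirement does not lower it. Thus $\|y\|_\infty\ge H_p$. Selecting the retired objective from each menu gives $z=\mathbf 1$, so (R) holds.

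### 4.2 A FORCING LEMMA

We modify this construction in two ways. The charge on an objective becomes proportional to its current level, and each menu receives two outside options. The player must either raise one objective exponentially or use the outside options.

**Lemma 3.** *Let $I\subseteq[p]$ have size $n\ge1$, let $\ell>0$, and let $v',v''\ge0$ be vectors. There is an adversary with $n^2$ bounded menus against which the player's total is*
$$u+\phi'v'+\phi''v'',$$
*where $u\ge0$ is supported on $I$, $\phi',\phi''\ge0$ and $\phi:=\phi'+\phi''\le1$. Moreover:*

*(a) $\ell+\|u\|_\infty\ge\ell\exp\big((1-\phi)H_n/\alpha-1\big)$.*

*(b) Some selection $z$ is supported on $I$ and satisfies $\alpha z^i\le\ell+u^i$ for all $i\in I$.*

*(c) Both $v'$ and $v''$ are selections.*

*Proof.* Initially all of $I$ is active. There are stages $k=n,n-1,\dots,1$, and stage $k$ has $k$ active objectives and $n$ menus. Each of these menus consists of the *inside options*
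$$\frac{s^i}{\alpha n}\mathbf 1_{\{i\}}\qquad(i\text{ active})$$
and the *outside options* $v'/(nkH_n)$ and $v''/(nkH_n)$. Here $s^i$ is $\ell$ plus the loss that $i$ has received so far from these inside options. At the end of each stage, an active objective with least $s^i$ is retired. Let $\ell+u^i$ be the final value of $s^i$.

Always selecting the same outside option proves (c). For (b), select throughout each stage the inside option of the objective retired at its end. That objective is charged $n$ times, by at most $(\ell+u^i)/(\alpha n)$ each time.

For (a), let $\phi_k$ be the player's average weight on the outside options during stage $k$. Then $\phi=\sum_k\phi_k/(kH_n)$. Putting weight $q\in[0,1]$ on the inside option of $i$ raises $\ln s^i$ by
$$\ln\Big(1+\frac q{\alpha n}\Big)\ge\frac q{\alpha n+1}.$$
Stage $k$ therefore raises the average of $\ln s^i$ over active objectives by at least $(1-\phi_k)/(k(\alpha+1/n))$. Retirement does not lower this average. The last active objective thus satisfies
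$$\ln\frac{s^i}{\ell}\ge\frac{(1-\phi)H_n}{\alpha+1/n}\ge\frac{(1-\phi)H_n}{\alpha}-\frac{H_n}{n}.$$
Since $H_n\le n$, this proves (a). ∎

### 4.3 PROOF OF THE LOWER BOUND

Part (b) improves an objective by the factor $\alpha$ provided that it has received loss $\ell$ from elsewhere. We use the outside options of one generation of objectives to supply this loss to the next, at twice the scale. The first generation has no such supply. Its deficit stays fixed while the scale grows, so a small uniform term in the outside options eventually covers it.

Put $m=(\ln p)/\alpha\ge1$. We prove
$$\beta_p(\alpha)\ge\beta_0:=\frac{\alpha e^{m-8}}{12m}=\frac{1}{12e^8}\cdot\frac{\alpha^2p^{1/\alpha}}{\ln p}.$$
For $m<8$, this follows from (4), since $H_p\ge\alpha\ge\beta_0$. Assume $m\ge8$, and set
$$h=\lceil\alpha\rceil\le2\alpha,\qquad n=\lfloor p/8^h\rfloor\ge1.$$
From $\ln(n+1)\le H_n\le1+\ln n$ we obtain
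$$m-5\le H_n/\alpha\le m.\tag{5}$$
Choose disjoint sets $P_0,Q_1,\dots,Q_h\subseteq[p]$ with $|P_0|=hn$ and $|Q_j|=2^hhn$. They fit because $h(1+h2^h)\le8^h$.

**The adversary.** In generation $j=1,\dots,h$, put $\theta_j=2^{j+1}m/h$ and initialize $A=Q_j$. Partition $P_{j-1}$ into $h$ sets of size $n$. For each such set $I$, do the following.

1. Split $A$ into equal halves $A'$ and $A''$.
2. Run Lemma 3 on $I$ with
$$\ell=2^{j-1},\qquad v'=\theta_j(\mathbf 1_{A'}+\mathbf 1/h),\qquad v''=\theta_j(\mathbf 1_{A''}+\mathbf 1/h).$$
3. If $\phi<1/m$, stop the game. Otherwise replace $A$ by $A'$ if $\phi'\ge\phi''$, and by $A''$ if not.

After these $h$ runs, set $P_j=A$. This set has size $hn$.

**Case 1: the game stops at step 3 of generation $j$.** By (a) and (5),
$$\|y\|_\infty\ge2^{j-1}(e^{m-7}-1)\ge2^{j-1}e^{m-8}\ge1.$$
Using (c), select in each earlier run the outside vector of the half that was discarded. In the last run, select $v'$. The selected halves are pairwise disjoint, so their indicator terms contribute at most $\theta_j$ to any objective. The uniform terms contribute at most $\theta_1+\dots+\theta_j\le2\theta_j$. Hence
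$$\|z\|_\infty\le3\theta_j=\frac{12m}{h}\,2^{j-1},$$
and (R) holds because $h\ge\alpha$.

**Case 2: every run has $\phi\ge1/m$.** For $j\ge1$, each objective in $P_j$ has received at least $h\theta_j/(2m)=2^j$ from indicator terms. In addition, every objective has received at least $\theta_h/m=2^{h+1}/h\ge2$ from uniform terms.

Use selection (b) in every run, and let $z$ be the total. Each objective belongs to the set $I$ of at most one run. Write $u^i$ for its inside loss in that run.

- If $i\in P_j$ with $1\le j<h$, then $y^i\ge2^j+u^i+2\ge\alpha z^i+2$.
- If $i\in P_0$, then $y^i\ge u^i+2\ge\alpha z^i+1$.
- For every other $i$, we have $z^i=0$ and $y^i\ge2$.

Thus (E) holds. Lemma 2 completes the proof. ∎

## 5 CROSS-SUBSIDIZED GRADIENT DESCENT

### 5.1 ALGORITHM DEVELOPMENT

By Lemma 1, efficiency follows from $w_T\cdot y_T\le\alpha C_T+O(S_T)$. This inequality acts as a budget. Each unit of weighted loss earns $\alpha-1$, and raising $w^i$ by $\delta$ costs $y^i\delta$. Under the usual weights $w^i=(y^i)^{\alpha-1}$, every objective spends exactly what it earns.

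Robustness benefits from faster weight growth on objectives that run far ahead of the others. We therefore slow the growth just above a moving level $b_t$, and spend the savings on a slightly larger exponent at higher levels. A parameter $d_t$ controls this subsidy and withdraws it before the savings run out.

Assume $\alpha>1$ and $\ln p\ge6\alpha$. Define
$$a=\alpha-1,\qquad\mu=\frac{\ln p}{2\alpha}\ge3,\qquad\kappa=\alpha+\ln\mu>2,\qquad\gamma=1-\frac1\kappa-\frac1\mu\in(0,1).$$
For $d\ge0$, let
$$g_d(r)=\begin{cases}r,&0\le r\le1,\\[2pt] \dfrac{1+r}{2}\,\min\Big\{\dfrac{1+r}{2},\,e^\mu\Big\}^{d/\mu},&r\ge1.\end{cases}$$
The state $(M_t,b_t,d_t)$ determines the weight curve
$$f_t(y)=\frac{M_t}{p}\,g_{d_t}(y/b_t)^a.$$

---

**Algorithm 1** Cross-Subsidized Gradient Descent (CSGD)

**Initialize:** $x_1\in X$, $w_0=\mathbf 1$, $M_0=p$, $b_0=3\kappa$, $d_0=0$.

For $t=1,\dots,T$:

1. Play $x_t$, observe $F_t$, and compute $x_{t+1}$ by (2).
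2. For each $i\in[p]$, set
$$w_t^i=\max\{w_{t-1}^i,\ f_{t-1}(y_t^i)\},\qquad\Delta_t^i=\big(w_t^i-\max\{w_{t-1}^i,\ M_{t-1}/p\}\big)_+.$$
3. Set $M_t=M_{t-1}+\sum_i\Delta_t^i$ and $b_t=3\kappa(M_t/p)^{\kappa/a}$.
4. Set
$$d_t=\min\Big\{\mu,\ \ d_{t-1}+\gamma\ln\frac{b_t}{b_{t-1}},\ \ \ln_+\frac{\mu b_tM_t}{4\kappa C_t}\Big\},$$
where the last entry is $+\infty$ if $C_t=0$.

---

Like OJGD, the algorithm needs only the loss vector and one joint gradient in each round. Steps 2–4 take $O(p)$ real operations. No estimate of $\mathrm{OPT}$ is required.

### 5.2 PERFORMANCE ANALYSIS

**Theorem 2.** *Under Assumptions 1 and 2, CSGD satisfies*
$$R_T^\alpha\le\alpha(\rho+2),\qquad \|y_T\|_\infty\le65\,p^{1/\alpha}\Big(\frac\kappa\mu\Big)^{1-1/\alpha}(\mathrm{OPT}+\rho+\mu).$$

The proof is in Appendix A.

**Remark 2.** Both additive terms grow as $\sqrt T$. For $\alpha=2$, the ratio is $O(\sqrt{p\ln\ln p/\ln p})$, compared with $2\sqrt p$ from the Euclidean potential.

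*Proof of the upper bound in Theorem 1.* Let $B=\alpha(\alpha+\ln\ln p)/\ln p$. If $\alpha>1$ and $\ln p\ge6\alpha$, apply Theorem 2 and use $\kappa/\mu\le2B$. In the remaining cases, apply Proposition 1. For $\alpha=1$, it gives the ratio $p$. For $\ln p<6\alpha$, it suffices because $B^{1-1/\alpha}\ge(\alpha/6)^{1-1/\alpha}\ge\alpha/9$. ∎

## 6 SYMMETRIC ROBUSTNESS CRITERIA

Let $N$ be a norm on $\mathbb R^p$ that is invariant under permutations and sign changes. Define $\beta_N(\alpha)$ as in Definition 1, with $N$ replacing $\|\cdot\|_\infty$ for both the learner and the comparator. Put
$$\nu(n)=N(\mathbf 1_{[n]}),\qquad\Gamma_\alpha(N)=\max_{1\le n\le k\le p}\frac{\nu(n)}{\nu(k)}\Big(\frac kn\Big)^{1/\alpha}.$$

**Theorem 3.** *There is an absolute constant $c_3>0$ such that, for every such norm, $p\ge3$ and $1\le\alpha\le\ln p$,*
$$\frac{c_3\,\Gamma_\alpha(N)}{\ln p}\ \le\ \beta_N(\alpha)\ \le\ 8\alpha(1+\log_2p)^3\,\Gamma_\alpha(N).$$

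The proof is in Appendix B.

**Remark 3.** For the $\ell_q$ norm, $\Gamma_\alpha=p^{(1/\alpha-1/q)_+}$. So for fixed $q$ and $\alpha$, a polylogarithmic ratio is possible exactly when $\alpha\ge q$. For the sum of the $k$ largest components, $\Gamma_\alpha=(p/k)^{1/\alpha}$.

## 7 CONCLUSIONS

Adaptive weights can make an online learner more robust, but any polynomial gain over uniform weights must be paid for in Pareto efficiency. We determined the exponent of this trade-off for every $\alpha$, and its order up to absolute constants for $\alpha\ge\ln\ln p$. For $\alpha<\ln\ln p$, a gap of at most $O(\ln p)$ remains. The dimension of our hard instances grows with $p$, and we have not determined the trade-off in fixed dimension.

## A OMITTED PROOFS FOR THE CSGD ALGORITHM

By construction, $w_t$, $M_t$ and $b_t$ are nondecreasing, $S_t\ge p$, and $0\le d_t\le\mu$.

### A.1 THE WEIGHT CURVES

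**Lemma 4.** *We have $f_t\le f_{t-1}$ pointwise. Consequently, $w_t^i\ge f_t(y_t^i)$ for all $t\ge0$ and $i\in[p]$.*

*Proof.* Step 3 gives $f_t(y)^{1/a}=(b_t/(3\kappa))^{1/\kappa}g_{d_t}(y/b_t)$. The function $g_d$ is nondecreasing in $d$, and $d_t\le d_{t-1}+\gamma\ln(b_t/b_{t-1})$. It therefore suffices to show that, for fixed $y>0$,
$$\kappa^{-1}\ln b+\ln g_d(y/b)$$
does not increase when $\ln b$ grows at speed $1$ and $d\ge0$ grows at speed $\gamma$.

For $y<b$, its derivative is $1/\kappa-1<0$. For $y>b$, put $s=\ln\frac{y+b}{2b}>0$. Then $\ln g_d(y/b)=s+(d/\mu)\min\{s,\mu\}$, and $s$ has derivative $e^{-s}/2-1<0$. The derivative in question is thus at most
$$\frac1\kappa+\frac\gamma\mu\min\{s,\mu\}+\frac{e^{-s}}2-1.$$
At $s=0$, this equals $1/\kappa-1/2<0$. For $s\ge\mu$, it is at most $e^{-\mu}/2-1/\mu<0$. It is convex on $[0,\mu]$, so it is negative throughout.

The second claim follows from step 2 and $f_0(0)=0$. ∎

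### A.2 THE SAVINGS

Define $E_t=\sum_{s\le t}b_{s-1}(M_s-M_{s-1})$.

**Lemma 5.** *For every $t\le T$, we have $S_t\le2M_t$ and*
$$\frac a{4\kappa}(b_tM_t-3\kappa p)\le E_t\le aC_t.\tag{6}$$
*Moreover,*
$$w_T\cdot y_T\le\alpha C_T+\frac a\mu\sum_{t=1}^Td_{t-1}(C_t-C_{t-1})-E_T.\tag{7}$$

*Proof.* Since $w_t^i\le\max\{w_{t-1}^i,M_{t-1}/p\}+\Delta_t^i$, induction gives $\max\{w_t^i,M_t/p\}\le M_t/p+\sum_{s\le t}\Delta_s^i$. Summing over $i$,
$$S_t\le\sum_i\max\{w_t^i,M_t/p\}\le2M_t.\tag{8}$$

Fix $t\ge1$ and $i$, and write $b=b_{t-1}$ and $d=d_{t-1}$. On $[y_{t-1}^i,y_t^i]$, define
$$\pi(y)=\max\{w_{t-1}^i,\ f_{t-1}(y)\}.$$
This function is nondecreasing and absolutely continuous. By Lemma 4, it runs from $w_{t-1}^i$ to $w_t^i$. Because $f_{t-1}(b)=M_{t-1}/p$, its increase over the region $y>b$ is exactly $\Delta_t^i$. Differentiating $f_{t-1}$ shows that, almost everywhere,
$$y\pi'\le a\pi\quad(y<b),\qquad\qquad(y+b)\pi'\le a(1+d/\mu)\pi\quad(y>b).\tag{9}$$
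Integrating $(y\pi)'=\pi+y\pi'$ and using $\pi\le w_t^i$ gives
$$y_t^iw_t^i-y_{t-1}^iw_{t-1}^i\le(\alpha+ad/\mu)\,w_t^iF_t^i(x_t)-b\Delta_t^i.$$
Summing over $i$ and $t$ proves (7).

For $y>b$, (9) and $d\le\mu$ imply $\pi'\le a\pi/b$. The interval has length $F_t^i(x_t)\le1$, so
$$b\Delta_t^i\le a\,w_t^iF_t^i(x_t),\qquad\Delta_t^i\le(e^{a/b}-1)\max\{w_{t-1}^i,M_{t-1}/p\}.$$
The first inequality proves $E_t\le aC_t$. The second, together with (8), gives
$$M_t/M_{t-1}\le2e^{a/b}-1\le e^{2a/b}.$$
Hence $b_t/b_{t-1}\le e^{2\kappa/b}\le e^{2/3}<2$, and
$$E_t\ge\frac12\sum_{s\le t}b_s(M_s-M_{s-1})\ge\frac12\int_p^{M_t}3\kappa\Big(\frac Mp\Big)^{\kappa/a}dM=\frac{a\,(b_tM_t-3\kappa p)}{2(a+\kappa)}.$$
Since $a\le\kappa$, this completes the proof of (6). ∎

### A.3 PROOF OF THEOREM 2

**Efficiency.** Put $U=\mu b_TM_T/(4\kappa)$ and fix $\xi\in(0,\mu)$. By step 4, every round with $d_{t-1}>\xi$ has $C_{t-1}\le Ue^{-\xi}$. Also, $C_t-C_{t-1}\le S_T$ in every round. Considering the last round with $d_{t-1}>\xi$, if there is one, we get
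$$\sum_{t:\,d_{t-1}>\xi}(C_t-C_{t-1})\le Ue^{-\xi}+S_T.$$
Integration over $\xi$ gives $\sum_td_{t-1}(C_t-C_{t-1})\le U+\mu S_T$. Substitute this and the lower bound in (6) into (7). The terms containing $b_TM_T$ cancel, leaving
$$w_T\cdot y_T\le\alpha C_T+aS_T+\tfrac34ap\le\alpha(C_T+2S_T).\tag{10}$$
By Lemma 1, $w_T\cdot(y_T-\alpha z(x))\le\alpha(\rho+2)S_T$ for every $x\in X$. Therefore $R_T^\alpha\le\alpha(\rho+2)$.

**Robustness.** Put $\theta=\mathrm{OPT}+\rho+\mu$ and $\tau=8\kappa\theta/\mu\ge b_0$. Lemmas 1 and 5 give
$$C_t\le(\theta-\mu)S_t\le2(\theta-\mu)M_t.\tag{11}$$
By (6), $b_tM_t\le3\kappa p+4\kappa C_t$. Thus
$$b_t\le3\kappa+8\kappa(\theta-\mu)\le\mu\tau.$$

We claim that $d_t\ge\gamma\ln(b_t/\tau)$ for all $t$. This holds at $t=0$. For the induction step, we check the three entries in step 4. The first is large enough because $b_t/\tau\le\mu$. The second is large enough by the induction hypothesis. By (11), the third is at least $\ln_+(b_t/\tau)$. This proves the claim, and so
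$$b_Te^{-d_T}\le\tau(b_T/\tau)^{1-\gamma}\le\tau\mu^{1/\kappa+1/\mu}\le e^{1+1/e}\tau\le4\tau.\tag{12}$$

Let $Y=\|y_T\|_\infty$. There are two cases.

*Case 1: $Y\le2e^\mu b_T$.* Since $\mu e^\mu\le e^{2\mu}=p^{1/\alpha}$,
$$Y\le16\kappa e^\mu\theta\le16\,(\kappa/\mu)\,p^{1/\alpha}\theta.$$
The stated bound follows because $(\kappa/\mu)^{1/\alpha}\le\alpha^{1/\alpha}<2$.

*Case 2: $Y>2e^\mu b_T$.* By (12), $g_{d_T}(Y/b_T)\ge Ye^{d_T}/(2b_T)\ge Y/(8\tau)$. Lemma 4, (10) and (11) now give
$$\frac{M_T}p\Big(\frac Y{8\tau}\Big)^aY\le w_T\cdot y_T\le\alpha\theta S_T\le2\alpha\theta M_T.$$
Hence $Y\le(2\alpha p)^{1/\alpha}(64\kappa/\mu)^{1-1/\alpha}\theta$. Finally,
$$(2\alpha)^{1/\alpha}64^{1-1/\alpha}=64(\alpha/32)^{1/\alpha}\le64e^{1/(32e)}<65.\qquad∎$$

## B PROOF OF THEOREM 3

Write $\Gamma=\Gamma_\alpha(N)$ and $L=1+\log_2p$. Symmetry and convexity imply that $N$ is monotone on $\mathbb R^p_{\ge0}$ and that $\nu(n)/n$ is nonincreasing.

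**Lower bound.** Choose $n\le k$ attaining $\Gamma$. Take $r=\lfloor k/n\rfloor\ge k/(2n)$ disjoint sets $I_1,\dots,I_r\subseteq[p]$ of size $n$. Define $A:\mathbb R^r\to\mathbb R^p$ by $(Av)^i=v^j$ for $i\in I_j$, and $(Av)^i=v^1/p$ for all other $i$.

Take an $\alpha$-efficient algorithm with ratio $\beta$ for $N$. Given losses $F_t$ with $r$ objectives, run it on $AF_t$. If $v\ge\delta\mathbf 1$ with $\delta>0$, then $Av\ge(\delta/p)\mathbf 1$. The resulting $r$-objective algorithm is therefore $\alpha$-efficient. For $v\ge0$,
$$\nu(n)\|v\|_\infty\le N(Av)\le\big(\nu(k)+\nu(p)/p\big)\|v\|_\infty\le2\nu(k)\|v\|_\infty.$$
Hence $\beta\ge\beta_r(\alpha)\,\nu(n)/(2\nu(k))$.

It remains to note that $\beta_r(\alpha)=\Omega(r^{1/\alpha}/\ln p)$. If $\alpha\le\ln r$, this follows from Theorem 1. Otherwise $r^{1/\alpha}<e$, and it follows from (4).

**Upper bound.** We construct a potential for Proposition 1. Approximating a symmetric norm by a dyadic sum of potentials with monotone gradients follows Kesselheim et al. (2024). Here the degree must be exactly $\alpha$.

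With $a=\alpha-1$ and the convention $0^0=1$, define
$$\Phi_k(y)=\max_{\theta\ge0}\Big\{\sum_i\int_0^{y^i}\min\{s,\theta\}^a\,ds-k\theta^\alpha\Big\}.$$
This function is symmetric, nondecreasing, convex and homogeneous of degree $\alpha$. When $y$ increases, the increase of the expression in braces is nondecreasing in $\theta$. So its largest maximizer $\theta_k(y)$ is nondecreasing in $y$. The subgradient with components $\min\{y^i,\theta_k(y)\}^a$ is therefore nondecreasing as well.

We have
$$4^{-\alpha}\,n\min\{1,n/k\}^a\le\Phi_k(\mathbf 1_{[n]})\le n\min\{1,n/k\}^a.\tag{13}$$
For the upper bound, the expression in braces is at most $n\min\{1,\theta\}^a$, and it is negative for $\theta>n/k$. For the lower bound, take $\theta=\frac14\min\{1,n/k\}$. The expression is then at least $\frac34n\theta^a-\frac14n\theta^a$.

Now set
$$\Phi=\sum_{k\in\{1,2,4,\dots\},\ k\le p}\frac{\nu(k)^\alpha}{k}\,\Phi_k,\qquad N'=\Phi^{1/\alpha}.$$
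The function $\Phi$ satisfies the hypotheses of Proposition 1. The function $N'$ is symmetric, monotone and homogeneous of degree one. Its sublevel sets are convex, so it is subadditive on $\mathbb R^p_{\ge0}$.

Evaluate the sum at $\mathbf 1_{[n]}$ using (13). A term with $k\ge n$ is at most $(\nu(k)n/k)^\alpha\le\nu(n)^\alpha$. A term with $k\le n$ is at most $\nu(k)^\alpha n/k\le(\Gamma\nu(n))^\alpha$. The term with $n/2<k\le n$ is at least $(\nu(n)/8)^\alpha$. There are at most $L$ terms, so
$$\nu(n)/8\le N'(\mathbf 1_{[n]})\le L\Gamma\,\nu(n).\tag{14}$$

Let $y^{(n)}$ be the $n$-th largest component of $y\ge0$. Monotonicity and a partition of the ranks into blocks $[2^j,2^{j+1})$ give
$$\max_ny^{(n)}N(\mathbf 1_{[n]})\le N(y)\le L\max_ny^{(n)}N(\mathbf 1_{[n]}),$$
and the same holds for $N'$. With (14), this yields $N\le8LN'$ and $N'\le L^2\Gamma N$ on $\mathbb R^p_{\ge0}$.

The algorithm of Proposition 1 is $\alpha$-efficient. For every $x\in X$, it satisfies
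$$N(y_T)\le8L\,N'(y_T)\le8\alpha L\,N'(z(x)+\rho\mathbf 1)\le8\alpha L^3\Gamma\big(N(z(x))+\rho\,\nu(p)\big).$$
Since $\rho=o(T)$, the upper bound follows. ∎
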